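\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathbf{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\length}{\operatorname{length}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{On the Sequential Ramified Allocation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91B32, 49Q22; Secondary 68W27, 90B10}
\keywords{ramified transportation, allocation problem, irreversible
investment, economy of scale, competitive ratio, assignment map}

\begin{abstract}
This paper studies the ramified allocation problem when households arrive one
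at a time and each must be given a factory and a route that can never be
revised. We show that irreversibility costs only a bounded factor. For the
ramified cost with exponent $\alpha>0$, a deterministic rule stays within
$C/\alpha$ of the allocation that is optimal in hindsight, where $C$ is an
absolute constant. The bound holds in every metric space, for any numbers of
households and factories, and for any demands. More generally, we determine the
best possible factor, up to absolute constants, for each concave transport
cost $f$. When every demand is at least $1$ and total demand is at most $N$, it
is the maximum over $1\le w\le N$ of
$\bigl(f(1)+\int_1^w f(s)\,ds/s\bigr)/f(w)$. One rule, which uses no information
about $f$, attains this order for all $f$ simultaneously. A randomized rule
designed for a single $f$ cannot do better.
\end{abstract}

\maketitle

\section{Introduction}

Transport systems are usually built before the population they will serve is
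known. Under the linear cost of the Monge--Kantorovich problem this does no
harm when production can adjust freely, since each household is best served
from her nearest factory. Matters are different under ramified transportation,
as developed by Gilbert \cite{gilbert}, Xia \cite{xia}, Maddalena, Solimini and
Morel \cite{msm}, and Bernot, Caselles and Morel \cite{bcm}. There, moving an
amount $w$ over a unit distance costs $w^\alpha$ with $\alpha<1$, and the best
way to serve one household depends on all the others.

Xia and Xu \cite{xiaxu} formulated the resulting \emph{ramified allocation
problem}, in which a planner chooses both the production at each factory and
the network that delivers it. They reduced the problem to the choice of an
assignment map from households to factories, and derived tests that exclude
assignments on the basis of partial information about that map. Their planner
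knows the whole population. In this paper we ask how much that knowledge is
worth. Households arrive in an arbitrary order, and each receives a factory and
a route on arrival. The planner's \emph{loss} is the ratio of the resulting cost
to the optimal cost in hindsight.

In computer science this is the online single-sink buy-at-bulk problem, and the
loss is called the competitive ratio. The known general bounds grow with the
number $\ell$ of households. For $\alpha=0$, the Steiner problem, the optimal
loss is of order $\log\ell$ by Imase and Waxman \cite{iw}, and Alon and Azar
\cite{aa} showed that it is unbounded even in the plane. General concave costs
were treated by tree embeddings in Awerbuch and Azar \cite{awaz} and in Bartal,
Fandina and Umboh \cite{bfu}. The closest earlier work is that of Gupta, Ravi,
Talwar and Umboh \cite{grtu}. For unit demands they obtain a loss $O(\log\ell)$
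when the cost function is known. When it is unknown they obtain
$O(\log^2\ell)$ with randomization and $O(\log^{2.5}\ell)$ without. If instead
the population is known and only the cost function is unknown, a constant loss
is possible, by Goel and Post \cite{gp}.

We show that the growth with $\ell$ disappears for every positive exponent: the
optimal loss over all metric spaces and populations is of order $1/\alpha$. This
is one case of a formula valid for every concave cost $f$. Let each demand be at
least $1$ and total demand at most $N$. Then the optimal loss lies between two
absolute multiples of
\begin{equation}\label{H}
H_f(N):=\max_{1\le w\le N}\ \frac1{f(w)}
\left(f(1)+\int_1^w\frac{f(s)}s\,ds\right),
\end{equation}
and a single deterministic rule attains this order for all $f$ at once. Since
$H_f(N)\le1+\ln N$, this includes the logarithmic bound for an unknown cost that
was asked for in \cite{grtu}. The main content, however, lies below the
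logarithm. To our knowledge, neither a dimension-free constant loss for
ramified costs nor the order of the loss for each individual $f$ was known.

The problem is stated in Section 2, where we also see that serving each
household at least marginal cost has unbounded loss. Section 3 gives two lower
estimates for the cost of an allocation path. Both concern demand that is
spread thinly at some length scale. The second shows that the places where the
demand looks high-dimensional can be paid for at all scales together, with no
logarithmic factor. This is what frees our results from the dimension.

Section 4 constructs the rule and proves the upper bound, Theorem \ref{upper}.
As in \cite{grtu}, traffic is gathered at points ranked by the demand seen near
them. Two further devices keep the network from being rebuilt too often. A
gathering point redirects new traffic only when its own size has doubled, and a
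new gathering point reuses an old site unless its neighborhood is crowded.
Section 5 proves the matching lower bound, Theorem \ref{lower}, and identifies
the costs that admit a bounded loss. Our rule lets the routes of different
factories share edges. Section 6 shows that each factory can instead pay for
its own network, as in the assignment functional of \cite{xiaxu}, at the price
of a further factor that does not depend on the population.

\section{Sequential Ramified Allocation Problem}

\subsection{Allocation Paths and Technologies}

Let $(X,d)$ be a metric space, with closed balls $B(z,r)$. Factories are located
at $\mathbf{x}=\{x_1,\dots,x_k\}$, and $\delta(y):=d(y,\mathbf{x})$. Household
$j\in\{1,\dots,\ell\}$ lives at $y_j$ and has demand $n_j\ge1$. Several
households may share a site. Distances to a household are distances to her
site, and $n(A):=\sum_{j\in A}n_j$ for a set $A$ of households. The letter $C$
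denotes absolute constants, which may change from line to line.

\begin{definition}
A route for household $j$ is a finite sequence of points of $X$ that starts at
$y_j$ and ends at a factory. Its edges are the unordered pairs $e$ of
consecutive points, and $|e|$ is the distance between the two points. An
allocation path $G$ consists of one route for each household. The weight $w(e)$
is the total demand routed through $e$, counted with multiplicity. We call $G$ a
forest if no route repeats a point and any two routes with a common point
coincide from that point on.
\end{definition}

Routes are listed from the household, so the commodity travels along them in
reverse. Each factory produces whatever its routes require.

\begin{definition}
A technology is a concave nondecreasing function $f$ on $[0,\infty)$ with
$f(0)=0<f(1)$. We set
\[
\M_f(G):=\sum_e f(w(e))\,|e|,\qquad \OPT_f:=\inf_G\M_f(G).
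\]
\end{definition}

Technologies are subadditive. The ramified technologies are $f(w)=w^\alpha$ for
$w>0$, with $0\le\alpha\le1$, and for them we write $\M_\alpha$ and
$\OPT_\alpha$. When $X$ is a compact convex subset of $\mathbb{R}^m$,
$\OPT_\alpha$ is the minimum studied in \cite{xiaxu}. Merging overlapping
segments, as is done there, can only lower the cost of the paths we construct.

To each technology we associate the function
\begin{equation}\label{hat}
\hat f(w):=f(1)\,w\quad(w\le1),\qquad
\hat f(w):=f(1)+\int_1^w\frac{f(s)}s\,ds\quad(w\ge1).
\end{equation}
It is again a technology, because $f(s)/s$ is nonincreasing. The functional
$\M_{\hat f}$ is a continuous form of the potential of Rosenthal
\cite{rosenthal}, and $H_f(N)$ is the maximum of $\hat f/f$ on $[1,N]$.

The following standard fact is a version of \cite[Lemma 3.2]{xiaxu}.

\begin{lemma}\label{forest}
For every technology $f$ and allocation path $G$ there is a forest $F$ with
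$\M_f(F)\le\M_f(G)$.
\end{lemma}

\begin{proof}
Give each edge $e$ of $G$ the length $\kappa_e|e|$, where $\kappa_e\ge0$ is a
supergradient of $f$ at $w(e)$. Route all households along a shortest-path
forest $F$ of this graph, rooted at the factories. If $w_F$ denotes its weights,
concavity gives $\M_f(F)-\M_f(G)\le\sum_e\kappa_e|e|(w_F(e)-w(e))\le0$.
\end{proof}

\subsection{Sequential Rules}

\begin{definition}
A sequential rule chooses the route of household $j$ knowing only $X$, the
factories and the households $1,\dots,j$. Its loss for $f$ on a sequence of
households is $\M_f(G)/\OPT_f$, where $G$ is the resulting allocation path. For
a randomized rule the sequence is fixed in advance and $\M_f(G)$ is replaced by
its expectation.
\end{definition}

The marginal analysis of \cite[Section 4]{xiaxu} suggests giving each newcomer
the route that raises the current cost least. This rule can lock in a long
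detour.

\begin{example}
Let $0<\alpha<1$ and let $q$ be large. Take a cycle $z_0,\dots,z_q$ with the only
factory at $z_0$, unit edges $z_{t-1}z_t$, and a closing edge $z_qz_0$ of length
$q^\alpha+1$. Households of unit demand arrive at $z_1,\dots,z_q$ in turn,
followed by $s=\lceil q^{1/\alpha}\rceil$ more at $z_q$. Serving a newcomer along
the unit edges raises the cost by a telescoping sum that is at most $q^\alpha$.
Hence the closing edge is never used, and the final cost is at least
$qs^\alpha$. On the other hand
$\OPT_\alpha\le(q^\alpha+1)s^\alpha+q^{1+\alpha}\le3q^\alpha s^\alpha$. The loss is
at least $q^{1-\alpha}/3$.
\end{example}

\begin{problem}\label{problem}
(Sequential Ramified Allocation Problem) Given a technology $f$ and $N\ge1$,
find the smallest loss that a sequential rule can guarantee, over all metric
spaces, all sets of factories, and all sequences of total demand at most $N$.
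\end{problem}

\section{Estimates of Transportation Cost via Sparse Demand}

Throughout this section $F$ is a forest. We embed its vertices and the
factories isometrically in a normed space, for instance $\ell_\infty$, and regard
its edges as segments. For $i\in\mathbb{Z}$ and $\mu\ge1$ put
\[
r_i:=64^i,\qquad g_\mu(w):=\min\{w,\mu\}.
\]
Then $\hat g_\mu(w)=w$ for $w\le\mu$, and $\hat g_\mu(w)=\mu(1+\ln(w/\mu))$ for
$w\ge\mu$.

\begin{definition}
A partial demand $\nu$ gives each household a weight $0\le\nu(j)\le n_j$. Write
$\nu(S)$ for the total weight of the households living in $S$, and $|\nu|$ for
the total weight of all households. We call $\nu$ $(r,\mu)$-sparse if $\nu(j)=0$
whenever $\delta(y_j)<r$, and $\nu(S)\le\mu$ whenever $\diam S\le r/2$.
\end{definition}

Sparse demand must travel a distance at least $r$, and over the first $r/4$ of
the way it cannot form groups larger than $\mu$. This gives a lower bound on the
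cost at each scale. The first proposition adds these bounds over all scales.

\begin{proposition}\label{allscales}
If $\nu_i$ is $(r_i,\mu)$-sparse for every $i\in\mathbb{Z}$, then
\[
\sum_i r_i|\nu_i|\le80\,\M_{\hat g_\mu}(F).
\]
\end{proposition}

\begin{proof}
Call an edge heavy if $w(e)\ge\mu$ and light otherwise. Weights do not decrease
along a route, so the light edges of the route of $j$ form an initial part, of
length $s_j$ say. In the sum $\sum_{i,j}r_i\nu_i(j)$, the pairs with
$r_i\le8s_j$ contribute at most
\begin{equation}\label{light}
9\sum_j n_js_j=9\sum_{e\text{ light}}w(e)|e|.
\end{equation}
For every other pair with $\nu_i(j)>0$, the route of $j$ has length at least
$r_i$. Let $\sigma_{ij}$ be its part between arclengths $3r_i/16$ and $r_i/4$.
This part is heavy, and it is preceded by a heavy stretch of length at least
$r_i/16$.

A heavy edge has type $t\ge0$ if $2^t\mu\le w(e)<2^{t+1}\mu$. Divide the edges of
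type $t$ into blocks, according to the last edge of type $t$ on their way to the
factory. All households that use a block $P$ use its last edge, so their total
demand is less than $2^{t+1}\mu$. Let $|P|$ be the length of $P$. Let $T_P$ be
the total length of the heavy edges whose way to the factory includes the last
edge of $P$. For distinct blocks of one type these sets of edges are disjoint.
Hence $\sum_{P\text{ of type }t}T_P\le T$, where $T$ is the total heavy length.

Put $I(P,i):=\sum_j\nu_i(j)\length(\sigma_{ij}\cap P)$. This vanishes unless
$r_i/16\le T_P$. The households whose $\sigma_{ij}$ contains a given point live
within $r_i/4$ of it, so their $\nu_i$-weight is at most $\mu$. Thus, for $P$ of
type $t$,
\[
I(P,i)\le\min\bigl\{\mu|P|,\ 2^{t+1}\mu\,r_i/16\bigr\}.
\]
Use the first bound for the $t$ indices with $64^{-t}T_P<r_i/16\le T_P$, and the
second for all smaller indices. This gives
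$\sum_iI(P,i)\le t\mu|P|+4\cdot32^{-t}\mu T_P$. Writing $t(e)$ for the type of
$e$, we obtain
\[
\sum_{P,i}I(P,i)\le\mu\sum_{e\text{ heavy}}(t(e)+5)|e|
\le5\sum_{e\text{ heavy}}\hat g_\mu(w(e))|e|.
\]
The left side is $1/16$ of the contribution of the pairs not counted in
\eqref{light}. The proposition follows.
\end{proof}

The logarithm in $\hat g_\mu$ can be dropped if we count only the places where a
great deal of sparse demand lies close together. Call a ball $B(y_j,2^{11}r_i)$
\emph{crowded} for an $(r_i,\mu)$-sparse demand if its weight is at least
$2^{18}\mu$. The next estimate is in the spirit of the packing estimates for
rectifiable curves of Jones \cite{jones} and Schul \cite{schul}.

\begin{proposition}\label{crowded}
Let $\nu_i$ be $(r_i,\mu)$-sparse for every $i\in\mathbb{Z}$, and let $Z_i$ be the
union of its crowded balls. Then
\[
\sum_i r_i\,\nu_i(Z_i)\le48\,\M_{g_\mu}(F).
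\]
\end{proposition}

\begin{proof}
It suffices to prove the bound with constant $16$ for a finite set of indices
that are congruent modulo $3$. Put $R=2^{11}$ and
$\lambda(U):=\sum_e g_\mu(w(e))\length(e\cap U)$. We go through the indices in
increasing order and maintain a finite family $\mathcal{B}$ of balls of the
normed space, initially empty. Let $U$ be its union and let $\Delta(\mathcal{B})$
be the sum of its diameters. The balls added at index $i$ will have radius
$4Rr_i$. So when index $i$ is reached, every ball of $\mathcal{B}$ has diameter
at most $8Rr_{i-3}=r_i/16$.

Write $r,\nu,Z$ for $r_i,\nu_i,Z_i$. For each household $j$ in $Z$ with
$\nu(j)>0$, let $\sigma_j$ be her route up to the first point at distance $r/8$
from $y_j$. Let $\mathcal{B}_0$ consist of the balls of $\mathcal{B}$ that meet
some $\sigma_j$. Choose a maximal family of crowded balls whose centers are more
than $2Rr$ apart. They are disjoint, so there are at most $\nu(Z)/(2^{18}\mu)$ of
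them. Obtain $\mathcal{B}'$ from $\mathcal{B}$ by deleting $\mathcal{B}_0$ and
adding the balls of radius $4Rr$ about these centers. Every point of $Z$ is
within $3Rr$ of a center. Hence the union $U'$ of $\mathcal{B}'$ contains $U$ and
every $\sigma_j$, and
\begin{equation}\label{diameters}
\Delta(\mathcal{B}')\le\Delta(\mathcal{B})-\Delta(\mathcal{B}_0)
+\frac{r\,\nu(Z)}{16\mu}.
\end{equation}

The distance from $y_j$ is a $1$-Lipschitz function that takes every value in
$[0,r/8]$ on $\sigma_j$. Therefore
\[
\frac r8\le\length(\sigma_j\setminus U)
+\sum_{B\in\mathcal{B}_0,\ B\cap\sigma_j\ne\emptyset}\diam B.
\]
Multiply by $\nu(j)$ and sum over $j$. The households whose $\sigma_j$ meets a
given ball of $\mathcal{B}_0$ form a set of diameter at most $r/4+r/16$, so their
weight is at most $\mu$. Likewise, those whose $\sigma_j$ passes along an edge
$e$ through a given point have weight at most $g_\mu(w(e))$. Thus
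$r\nu(Z)/8\le\lambda(U'\setminus U)+\mu\Delta(\mathcal{B}_0)$, and
\eqref{diameters} yields
\[
\frac{r\,\nu(Z)}{16}\le\lambda(U')-\lambda(U)
+\mu\bigl(\Delta(\mathcal{B})-\Delta(\mathcal{B}')\bigr).
\]
The right side telescopes. Since $\Delta$ starts at zero and stays nonnegative,
its sum over the indices is at most $\M_{g_\mu}(F)$.
\end{proof}

\section{A Sequential Rule for All Technologies}

\subsection{Depots, Hubs and Links}

At each scale $i\in\mathbb{Z}$ the planner keeps a list of \emph{depots}. A depot
$v$ is a bookkeeping object located at the site of a household. It has an
integer \emph{level} $a(v)$, a set $A(v)$ of \emph{sponsors}, and a \emph{hub}
$h(v)$, which is a depot of the same scale. These never change. The traffic of
$v$ passes physically through the site of $h(v)$. The depot also has a
\emph{size} $s(v)$, which grows over time. A depot that has become a hub is
\emph{live} until it is \emph{retired}. Retirement is permanent, and does not
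affect the depots already using that hub.

When household $j$ arrives, the planner takes three steps.

\smallskip
\noindent\textbf{Step 1 (depots).} For each $i$ let
\[
A_i(j):=\{j'\le j:d(y_{j'},y_j)\le r_i\},\qquad
a_i(j):=\lfloor\log_2n(A_i(j))\rfloor .
\]
If $\delta(y_j)\le6r_i$, put $D_i(j):=*$, a symbol standing for the factories.
Otherwise let $D_i(j)$ be the oldest depot of scale $i$ in $B(y_j,6r_i)$ whose
level is at least $a_i(j)$. If there is none, $D_i(j)$ is a new depot $v$ at
$y_j$, with $a(v)=a_i(j)$, $A(v)=A_i(j)$ and initial size $2^{a(v)}$.

\smallskip
\noindent\textbf{Step 2 (hubs).} Put $Q:=2^{25}$. For each new depot $v$, of
scale $i$ say, consider only hubs of scale $i$. Let $u$ be a live hub of highest
level in $B(v,3r_i)$. If $u$ exists, and at no moment up to now has $B(v,9r_i)$
contained $Q$ live hubs of level at least $a(u)$, put $h(v):=u$. Otherwise retire
all live hubs in $B(v,3r_i)$, make $v$ a live hub, and put $h(v):=v$.

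\smallskip
\noindent\textbf{Step 3 (links).} If $y_j$ is a factory, her route is trivial.
Otherwise take the largest $i$ for which $B(y_j,9r_i)$ contains no factory and no
site of an earlier household other than the point $y_j$. Household $j$
\emph{enters} at scale $i$ by visiting $D_i(j)$. This depot and its hub are both
located at $y_j$.

Whenever $j$ visits a depot $v$, of scale $i$ say, add $n_j$ to $s(v)$ and then
put $c:=\lfloor\log_2s(v)\rfloor$. If $v$ has no \emph{link} of \emph{class} $c$,
household $j$ opens one, with tail $v$ and head $D_{i+1}(j)$. She then follows
the link of class $c$ of $v$. If its head is a depot $v'$, her route continues
along the edge from $h(v)$ to $h(v')$, and she visits $v'$. If its head is $*$,
her route ends with the edge from $h(v)$ to the nearest factory, ties being
broken by index.

\smallskip
The rule uses only demands and distances that have already been observed, and
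it makes no reference to a technology. Two facts are immediate. Live hubs of
scale $i$ are more than $3r_i$ apart, and
\begin{equation}\label{younger}
\text{of two depots of scale $i$ at distance at most $6r_i$, the younger has
strictly higher level.}
\end{equation}
The sponsors and visitors of a depot are called its \emph{members}. The scale of
a link is that of its tail.

\begin{lemma}\label{geometry}
Every member $j$ of a depot $v$ of scale $i$ satisfies $d(y_j,v)\le7r_i$ and
$\delta(y_j)>5r_i$. The edge of a link of scale $i$ has length at most $640r_i$.
The route of each household $j$ reaches a factory and has length at most
$131\,\delta(y_j)$.
\end{lemma}

\begin{proof}
The first claim is clear for sponsors and for households entering at scale $i$.
Suppose that it holds for the visitors of $v$, and that $j$ follows a link from
$v$ opened by $j'$. Then $d(y_j,y_{j'})\le14r_i\le r_{i+1}$. If the head is a
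depot $v'$, then $d(y_{j'},v')\le6r_{i+1}<\delta(y_{j'})$, which gives the claim
for $j$ and $v'$. The first claim follows by induction on the scale.

Next, $h(v)$ is within $10r_i$ of $y_{j'}$, and $y_{j'}$ is within $9r_{i+1}$ of
$h(v')$, or of a factory if the head is $*$. So the edge has length at most
$10r_{i+1}=640r_i$. Finally, $j$ visits only scales with $5r_i<\delta(y_j)$, and
the sum of $640r_i$ over these scales is at most $131\,\delta(y_j)$.
\end{proof}

\subsection{Properties of Depots and Hubs}

The size of a depot includes an initial amount $2^{a(v)}$ that has never passed
through it. The next lemma shows that such amounts are backed by real demand.

\begin{lemma}\label{sizes}
After any arrival, let $V$ be a set of depots of one scale, and let $A$ be the
set of their members so far. Then $\sum_{v\in V}s(v)\le7\,n(A)$.
\end{lemma}

\begin{proof}
A household visits at most one depot of each scale, so visits contribute at most
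$n(A)$. Let $i$ be the scale of $V$ and let $v\in V$. The depots of scale $i$
whose sponsor sets meet $A(v)$ lie in $B(v,2r_i)$. By \eqref{younger} there is at
most one of each level. Remove from $A(v)$ the sponsors of the depots of $V$ of
levels $a(v)-3,a(v)-6,\dots$. What remains has demand at least
\[
2^{a(v)}-\sum_{t\ge1}2^{a(v)-3t+1}\ge2^{a(v)-1}.
\]
These remainders are disjoint for depots whose levels are congruent modulo $3$.
Hence $\sum_{v\in V}2^{a(v)}\le6\,n(A)$.
\end{proof}

From now on, unless a time is specified, we refer to the state after all $\ell$
arrivals. A household may follow an old link to a depot whose level is far below
the demand that now surrounds her. The following lemma limits this effect, and
connects the rule with Section 3.

\begin{lemma}\label{witness}
For all integers $i$ and $c\ge0$ there is an $(r_i,2^{c+6})$-sparse demand
$\nu_{i,c}$ with these properties.
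\begin{enumerate}
\item[(i)] $\nu_{i,c}(j)=n_j$ for every member $j$ of a depot of scale $i$ and
level at most $c$.
\item[(ii)] If $A$ is a set of households with $\delta\ge r_i$, then the closed
$r_i/2$-neighborhood of $A$ has $\nu_{i,c}$-weight at least $\min\{n(A),2^c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a depot low if it has scale $i$ and level at most $c$. Let
$\diam S\le r_i/2$. The members of low depots who live in $S$ are of three kinds,
and we bound the demand of each.

\emph{Sponsors.} By \eqref{younger}, at most one depot of scale $i$ and of each
level has a sponsor in $S$. So these households have demand at most
$\sum_{a\le c}2^{a+1}\le4\cdot2^c$.

\emph{Households entering at a low depot.} If $j$ is the last of them, then all
of them belong to $A_i(j)$, and $a_i(j)\le c$. Their demand is less than
$2\cdot2^c$.

\emph{Households reaching a low depot by a link.} Consider the links of scale
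$i-1$ that they follow. Let $V$ be the set of their tails, and let $t$ be the last
household to open one of these links. Its head $D_i(t)$ is low, so
$n(A_i(t))<2^{c+1}$. Let $s_t(v)$ be the size of $v$ just after $t$ is served.
Each link under consideration with tail $v$ has a class $c'$ with
$2^{c'}\le s_t(v)$. It is followed only by households whose visit leaves the size
of $v$ below $2^{c'+1}\le2s_t(v)$. So the demand in question is at most
$2\sum_{v\in V}s_t(v)$.

By Lemma \ref{geometry}, all members of depots in $V$, including $t$, live within
$14r_{i-1}$ of $S$. Since $r_i/2+28r_{i-1}\le r_i$, those who have arrived by time
$t$ belong to $A_i(t)$. Lemma \ref{sizes} now bounds the demand by
$14\,n(A_i(t))<28\cdot2^c$.

The three bounds add up to less than $2^{c+6}$. By Lemma \ref{geometry}, the full
demand of the members of low depots is therefore $(r_i,2^{c+6})$-sparse. Among
all $(r_i,2^{c+6})$-sparse demands satisfying (i), let $\nu_{i,c}$ have the
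largest total weight. In (ii), either every $j\in A$ has $\nu_{i,c}(j)=n_j$, or by
maximality some $j\in A$ lives in a set of diameter at most $r_i/2$ and weight
$2^{c+6}$. The conclusion holds in both cases.
\end{proof}

As demand grows in one place, depots of higher and higher level are founded
there. Step 2 makes them share a bounded number of sites, provided that the
place is not crowded.

\begin{lemma}\label{hubs}
Let $i,c$ be integers, $z\in X$ and $R>0$. Suppose that $B(z,(R+15)r_i)$ does not
contain $Q$ depots of scale $i$ and level at least $c$ that are pairwise more than
$3r_i$ apart. Then the depots of scale $i$ and level at least $c$ in $B(z,Rr_i)$
have at most $Q^2$ distinct hubs.
\end{lemma}

\begin{proof}
Take $r_i$ as the unit of length, and let $V$ be the set of depots in the
conclusion. Their hubs lie in $B(z,R+3)$.

A hub of level at least $c$ in this ball is never retired. Indeed, suppose that a
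new depot $v$ retires it. The hub $u$ considered for $v$ in Step 2 then exists
and has level at least $c$. Since it was refused, the ball
$B(v,9)\subseteq B(z,R+15)$ once contained $Q$ live hubs of level at least $c$.
This contradicts the hypothesis. So all hubs of level at least $c$ in $B(z,R+3)$
are live at the end, and there are at most $Q-1$ of them.

It remains to count the hubs of level below $c$. Go through $V$ from oldest to
youngest, selecting a depot if it is more than $3$ away from all those selected
before. At most $Q-1$ depots are selected. Each $v\in V$ can be attached to a
selected depot $v_0$ with $d(v,v_0)\le3$ that is not younger than $v$.

Fix $v_0$, and let $W$ be the set of hubs of level below $c$ of the depots
attached to it. They lie within $6$ of $v_0$ and have lower level, so by
\eqref{younger} they are older than $v_0$. Each of them was still live when it was
chosen, which was no earlier than the founding of $v_0$. Hence all of $W$ was live
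at one moment, just before $v_0$ was founded. If $W\ne\emptyset$, let $u=h(v)$ have
the lowest level in $W$, where $v$ is attached to $v_0$. Then $W\subseteq B(v,9)$,
and $u$ was accepted in Step 2. So $W$ has at most $Q-1$ elements. In total there
are at most $(Q-1)+(Q-1)^2\le Q^2$ hubs.
\end{proof}

\subsection{The Cost of the Rule}

Call a link of scale $i$, class $c$ and tail $v$ \emph{crowded} if
$B(v,2^{11}r_i)$ is a crowded ball for $\nu_{i,c}$, that is, if
\[
\nu_{i,c}\bigl(B(v,2^{11}r_i)\bigr)\ge2^{c+24}.
\]
Let $Z_{i,c}$ be the union of all crowded balls for $\nu_{i,c}$.

\begin{proposition}\label{count}
Let $i$ be any integer and let $c,p\ge0$ be integers.
\begin{enumerate}
\item[(i)] There are at most $7\cdot2^{-c}\nu_{i,c}(Z_{i,c})$ crowded links of
scale $i$ and class $c$.
\item[(ii)] The uncrowded links of scale $i$ and class at least $p$ use at most
$C\,2^{-p}|\nu_{i,p}|$ distinct edges.
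\end{enumerate}
\end{proposition}

\begin{proof}
(i) These links have distinct tails, each of level at most $c$ and size at least
$2^c$. The members of the tails live in $Z_{i,c}$, and they have full weight by
Lemma \ref{witness}(i). Apply Lemma \ref{sizes}.

(ii) We use the following observation twice. Once a depot has size at least
$2^c$, either its sponsors or its visitors have demand at least $2^{c-1}$, and
hence so do its members.

Among the links in question choose one of smallest class. Let it lead the group
of all those whose tails are within $16r_i$ of its own. Remove the group and
repeat. The tails $v$ of the leaders are more than $16r_i$ apart. By the
observation and Lemmas \ref{geometry} and \ref{witness}(ii), each satisfies
$\nu_{i,p}(B(v,8r_i))\ge2^{p-1}$. So there are at most $2^{1-p}|\nu_{i,p}|$ groups,
and it is enough to bound the number of edges in one group by a constant.

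Let the leader of the group have class $c$ and tail $v$. Every link of the group
has class at least $c$. Since the leader is uncrowded and
$2^{11}r_i=32r_{i+1}$,
\begin{equation}\label{uncrowded}
\nu_{i,c}\bigl(B(v,32r_{i+1})\bigr)<2^{c+24}=Q\,2^{c-1}.
\end{equation}
Let $i'\in\{i,i+1\}$. If a depot $u$ has scale $i'$ and level at least $c-1$, then
Lemma \ref{witness}(ii), applied to its sponsors, gives
$\nu_{i,c}(B(u,3r_{i'}/2))\ge2^{c-1}$. By \eqref{uncrowded}, the ball
$B(v,30r_{i+1})$ cannot contain $Q$ such depots that are pairwise more than
$3r_{i'}$ apart. Thus Lemma \ref{hubs} applies, with center $v$ and level $c-1$,
at scale $i$ with $R=16$ and at scale $i+1$ with $R=7$.

Consider the tails of the group. Those of level at least $c-1$ have at most $Q^2$
hubs. The others have size at least $2^c$, and their members have full
$\nu_{i,c}$-weight and live in the ball in \eqref{uncrowded}. By Lemma
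\ref{sizes} there are at most $7\cdot2^{24}\le Q^2$ of them. So the tails have at
most $2Q^2$ hubs.

Now let a link of the group be opened by household $j$. At that moment the
members of its tail have demand at least $2^{c-1}$, and they all belong to
$A_{i+1}(j)$. Hence $a_{i+1}(j)\ge c-1$. The head is therefore either $*$ or a
depot of level at least $c-1$, at distance at most
$16r_i+7r_i+6r_{i+1}\le7r_{i+1}$ from $v$. The heads other than $*$ thus have at
most $Q^2$ hubs. It follows that the group uses at most $2Q^2(Q^2+1)$ edges.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. In any metric
space, for any factories and any sequence of households of total demand at most
$N$, the allocation path $G$ produced by the rule satisfies
\begin{equation}\label{main}
\M_f(G)\le C\,\OPT_{\hat f}\le C\,H_f(N)\,\OPT_f
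\qquad\text{for every technology }f.
\end{equation}
In particular,
\begin{equation}\label{mainalpha}
\M_\alpha(G)\le\frac C\alpha\,\OPT_\alpha\qquad\text{for every }\alpha\in(0,1],
\end{equation}
and \eqref{mainalpha} holds for arbitrary positive demands.
\end{theorem}

\begin{proof}
Let $F$ be any forest, and write $f_p:=g_{2^p}$ for $p\ge0$. We first show that
\begin{equation}\label{basis}
\M_{f_p}(G)\le C\,\M_{\hat f_p}(F).
\end{equation}
An edge used by some link of class at least $p$ costs at most $2^p$ per unit
length. Any other edge costs at most its weight per unit length. A link of class
below $p$ has a tail of level below $p$. So by Lemma \ref{witness}(i), the links of
scale $i$ and class below $p$ carry a total demand of at most $|\nu_{i,p}|$. With
Lemma \ref{geometry} and Proposition \ref{count}, this gives
\[
\M_{f_p}(G)\le C\sum_ir_i|\nu_{i,p}|
+C\sum_{c\ge p}2^{p-c}\sum_ir_i\,\nu_{i,c}(Z_{i,c}).
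\]
Apply Proposition \ref{allscales} to the first term, and Proposition
\ref{crowded} to the second for each $c$. Since $f_{c+6}\le64f_c$ and
$\hat f_{p+6}\le64\hat f_p$, we obtain
\[
\M_{f_p}(G)\le C\,\M_{\hat f_p}(F)+C\sum_{c\ge p}2^{p-c}\,\M_{f_c}(F).
\]
The sum $\sum_{c\ge p}2^{p-c}f_c(w)$ equals $2w$ for $w\le2^p$, and is at most
$2^p(3+\log_2(w/2^p))$ for $w>2^p$. In both cases it is at most $3\hat f_p(w)$.
This proves \eqref{basis}.

We pass to a general technology by the decomposition of Goel and Estrin
\cite{ge}. Choose $2^P$ larger than all weights of $G$ and $F$. Let $\varphi$
interpolate $f$ linearly between the points $0,1,2,4,\dots,2^P$ and be constant
afterwards. By concavity, $\varphi=\sum_{p=0}^P\lambda_pf_p$ with $\lambda_p\ge0$.
Also $\varphi\le f$ everywhere, and $f\le2\varphi$ on $[1,2^P]$. The operation
\eqref{hat} is linear and preserves order. Hence
\[
\M_f(G)\le2\sum_p\lambda_p\M_{f_p}(G)\le C\,\M_{\hat\varphi}(F)
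\le C\,\M_{\hat f}(F).
\]
The weights of a forest lie in $[1,N]$, so $\M_{\hat f}(F)\le H_f(N)\M_f(F)$.
Both inequalities in \eqref{main} now follow from Lemma \ref{forest}.

For $f(w)=w^\alpha$ with $\alpha>0$ we have
\begin{equation}\label{Halpha}
H_f(N)=N^{-\alpha}+\frac{1-N^{-\alpha}}\alpha\le\frac1\alpha,
\end{equation}
which gives \eqref{mainalpha}. The rule is also defined for demands smaller than
$1$. Multiplying all demands by a power of $2$ shifts all levels and classes by
the same integer and leaves the routes unchanged. Since $\M_\alpha$ is
homogeneous, \eqref{mainalpha} holds for all positive demands.
\end{proof}

The theorem applies to every initial segment of the sequence. So the network is
within the stated factor of the optimum at every stage of its growth, and for
whichever technology turns out to be the relevant one. By Lemma \ref{geometry},
each household's route is moreover within a constant factor of her distance to
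the nearest factory. The constant $C$ given by the proof is very large, and we
have not tried to reduce it.

\section{Optimality of the Rule}

We next show that knowing the technology and the space in advance does not
improve the order of the loss. The construction is the diamond graph of Imase
and Waxman \cite{iw}, with demands that decrease geometrically from one stage to
the next.

\begin{theorem}\label{lower}
For every technology $f$ and every $N\ge1$ there is a finite metric space with one
factory in which every sequential rule, deterministic or randomized, has loss at
least $H_f(N)/36$ on some sequence of at most $N$ households of unit demand.
Consequently, the answer to Problem \ref{problem} lies between $H_f(N)/36$ and
$C\,H_f(N)$.
\end{theorem}

\begin{proof}
Let $w$ attain the maximum in \eqref{H}. If $w<3/2$, then $H_f(N)<2$ and there is
nothing to prove. Otherwise choose an integer $q\ge0$ with
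$\frac32\,4^q\le w<6\cdot4^q$.

Let $\Gamma_0$ be an edge of length $1$ joining the factory to a point $y$. Obtain
$\Gamma_s$ from $\Gamma_{s-1}$ by replacing every edge with two parallel paths,
each consisting of two edges of half the length. Let $X$ be the vertex set of
$\Gamma_q$ with the path metric. Replacing each pair of points of $X$ by a fixed
shortest path does not increase $\M_f$, by subadditivity. So we may assume that
all routes follow edges of $\Gamma_q$.

Put $P_0=\Gamma_0$. Obtain a path $P_s$ in $\Gamma_s$ by choosing, independently
and uniformly, one of the two replacements of each edge of $P_{s-1}$. At stage
$0$, there arrive $4^q$ households at $y$. At stage $s=1,\dots,q$, there arrive
$4^{q-s}$ households at each of the $2^{s-1}$ new vertices of $P_s$. Their total
number is less than $\frac32\,4^q\le w$. They all live on $P_q$, which has length
$1$. Hence $\OPT_f\le f(w)$.

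Let $E_s$ be the set of edges of $\Gamma_q$ that descend from edges of $P_s$, and
put $E_{q+1}=\emptyset$. Let $w_s(e)$ be the weight placed on $e$ at stage $s$. For
a new vertex $z$ of $P_s$, consider the edges of $\Gamma_q$ that descend from the
two edges of $P_s$ at $z$. According to their distance from $z$, they form
$2^{q-s}$ layers. Each layer separates $z$ from the factory, so by subadditivity
the sum of $f(w_s(e))$ over a layer is at least $f(4^{q-s})$. Summing over layers
and vertices gives
\[
\sum_{e\in E_s}f(w_s(e))|e|\ge\tfrac12f(4^{q-s}).
\]
The same holds for $s=0$, using the layers around $y$. Given everything up to the
end of stage $s$, each edge of $E_s$ lies outside $E_{s+1}$ with probability at
least $1/2$. The sets $E_s\setminus E_{s+1}$ are disjoint. Therefore
\[
\mathbb{E}\,\M_f(G)\ge\frac14\sum_{s=0}^qf(4^s)
\ge\frac{\hat f(4^q)}{4\ln4}\ge\frac{\hat f(w)}{36},
\]
where the last step uses $\hat f(w)\le6\hat f(4^q)$. Some outcome of the random
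paths gives the required sequence.
\end{proof}

\begin{corollary}
For the ramified technology with exponent $\alpha\in[0,1]$, the answer to Problem
\ref{problem} lies between two absolute multiples of
$\min\{1/\alpha,\ 1+\ln N\}$.
\end{corollary}

\begin{proof}
Use \eqref{Halpha} for $\alpha>0$, and $H_f(N)=1+\ln N$ for $\alpha=0$.
\end{proof}

The space in Theorem \ref{lower} is not Euclidean. Nevertheless, whether a
bounded loss is possible is decided already in the plane. We use the following
theorem of Alon and Azar \cite{aa}. There is $c_0>0$ such that, for all large
$\ell$ and every deterministic or randomized online procedure for connecting
points in the plane, some sequence of at most $\ell$ points forces an expected
length of at least $c_0\ln\ell/\ln\ln\ell$ times that of their minimal Steiner
tree.

\begin{corollary}
For a technology $f$ the following are equivalent.
\begin{enumerate}
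\item[(i)] $\sup_NH_f(N)<\infty$.
\item[(ii)] The rule of Section 4 has bounded loss for $f$ over all metric spaces.
\item[(iii)] Some sequential rule has bounded loss for $f$ in the Euclidean plane
with one factory.
\end{enumerate}
Moreover, for small $\alpha>0$ the optimal loss for $\M_\alpha$ in the plane is at
least an absolute multiple of $1/(\alpha\ln(1/\alpha))$.
\end{corollary}

\begin{proof}
Theorem \ref{upper} shows that (i) implies (ii), and (ii) implies (iii). In the
theorem of Alon and Azar, take the first point as the factory and give every other
point the demand $w\ge1$. Each edge then costs at least $f(w)$ per unit length,
while the Steiner tree costs at most $f(\ell w)$ per unit length. So every rule has
loss at least
\begin{equation}\label{plane}
\frac{f(w)}{f(\ell w)}\cdot\frac{c_0\ln\ell}{\ln\ln\ell}
\end{equation}
on some sequence. If (iii) holds, there is thus an $\ell$ with $f(\ell w)\ge2f(w)$
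for all $w\ge1$. Splitting the integral in \eqref{hat} at the points $w\ell^{-s}$
gives $\hat f(w)\le(1+2\ln\ell)f(w)$, which is (i). The last claim follows from
\eqref{plane} with $w=1$ and $\ell=\lfloor e^{1/\alpha}\rfloor$.
\end{proof}

\section{Sequential Assignment Maps}

An assignment map is a function $S:\{1,\dots,\ell\}\to\{1,\dots,k\}$. As in
\cite{xiaxu}, its cost $\mathbf{E}_f(S)$ is the sum over $s$ of the optimal cost of
serving $S^{-1}(s)$ from $x_s$ alone. Theorem \ref{upper} does not directly bound
this quantity, since routes that end at different factories may share an edge. To
separate the factories, we divide $X$ into service regions before any household
arrives. The construction is a Whitney-type decomposition, of the kind used for
Lipschitz extension by Lee and Naor \cite{ln}.

Say that the factories admit \emph{$(\Gamma,\Lambda)$-partitions}, where
$\Gamma,\Lambda\ge1$, if for each $r>0$ the set $\mathbf{x}$ can be divided into
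clusters of diameter at most $\Gamma r$ so that every ball of radius $r$ centered at
a factory meets at most $\Lambda$ clusters. By Jia, Lin, Noubir, Rajaraman and
Sundaram \cite{jia}, this always holds with $\Gamma,\Lambda\le C\ln(2k)$. In
$\mathbb{R}^m$, a grid of cubes gives $\Gamma=\sqrt m$ and $\Lambda=3^m$.

\begin{proposition}\label{zones}
If the factories admit $(\Gamma,\Lambda)$-partitions, there is a map
$\Pi:X\to\{1,\dots,k\}$ such that, for every population and every technology, the
assignment map $S(j)=\Pi(y_j)$ satisfies
$\mathbf{E}_f(S)\le C\,\Gamma\Lambda\,\OPT_f$.
\end{proposition}

\begin{proof}
Assign each factory to itself. If $2^i\le\delta(y)<2^{i+1}$, take a factory nearest
to $y$ and its cluster in the partition for $r=5\cdot2^i$. Let $\Pi(y)$ be the
smallest index in that cluster. Then $d(y,x_{\Pi(y)})\le(2+5\Gamma)2^i$.

Let $F$ be a forest, embedded as in Section 3. Let $M_i$ be the part of $\M_f(F)$
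incurred in the region $W_i=\{2^{i-1}\le\delta<2^{i+2}\}$, so that
$\sum_iM_i\le3\M_f(F)$. Fix $i$, and mark the points of $F$ whose distance to their
factory along $F$ is congruent to $\theta$ modulo $2^{i-1}$. By averaging over
$\theta$, we may assume that no vertex is marked and that the sum of $f(w(e))$ over
the marks in $W_i$ is at most $2^{1-i}M_i$. Here $e$ is the edge containing the
mark.

Let each household with $2^i\le\delta(y_j)<2^{i+1}$ follow her route to the last
vertex before her first mark, and go from there directly to $x_{S(j)}$. This last
edge has length at most $(3+5\Gamma)2^i$. Up to her first mark, her route in $F$
stays within $2^{i-1}$ of $y_j$, and hence in $W_i$. If several of these households
reach the same point no later than their first marks, then their nearest factories
are within $5\cdot2^i$ of one another. So they are assigned to at most $\Lambda$
factories. With each factory paying separately, the old edges therefore cost at
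most $\Lambda M_i$, and the new edges cost at most
$\Lambda(3+5\Gamma)2^i\cdot2^{1-i}M_i$. Summing over $i$ and using subadditivity
completes the proof.
\end{proof}

Service regions fixed in advance were studied for multi-depot tours by Hwang,
Jaillet and Zhou \cite{hjz}. They showed that the Voronoi partition loses a factor
$k$, and conjectured that a sublinear factor is possible. Tours and Steiner trees
agree within a factor $2$, so the case $\alpha=0$ of the proposition gives the
factor $C\ln^2(2k)$.

\begin{theorem}\label{maps}
There is a deterministic sequential rule, independent of the technology, that
produces an assignment map $S$ and, for each factory $x_s$, an allocation path $G_s$
serving $S^{-1}(s)$ from $x_s$ alone, such that
\[
\mathbf{E}_f(S)\le\sum_{s=1}^k\M_f(G_s)\le K\,H_f(N)\,\OPT_f
\]
for every technology $f$ and every sequence of total demand at most $N$. In any
metric space one can take $K=C\ln^2(2k)$. In $\mathbb{R}^m$ one can take $K$
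depending only on $m$.
\end{theorem}

\begin{proof}
Assign households by the map $\Pi$ of Proposition \ref{zones}, and run the rule of
Section 4 separately for each factory. Theorem \ref{upper} gives
$\sum_s\M_f(G_s)\le C\,H_f(N)\,\mathbf{E}_f(S)$.
\end{proof}

\section{Conclusion}

For every concave technology, we have determined up to absolute constants what a
planner loses by having to serve households as they arrive. Under a ramified
technology with positive exponent the loss is of order $1/\alpha$, however large
the economy becomes. The logarithmic loss of the Steiner problem appears as the
limiting case $\alpha\to0$. The planner does not need to know the technology in
order to attain the best order for it.

Two questions remain. We do not know whether the factor $K$ in Theorem \ref{maps}
can be made an absolute constant, or, more strongly, whether Theorem \ref{upper}
holds for a rule whose allocation path is a forest at all times. In the plane, the
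upper and lower bounds proved here for $\M_\alpha$ differ by a factor of order
$\ln(1/\alpha)$, and it would be interesting to have a planar counterpart of
formula \eqref{H} for each technology.

\end{document}
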